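# THE SAMPLING THRESHOLD OF RANDOM NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when the standard training method for random neural networks converges. The method freezes $N$ random neurons and fits the linear readout to $J$ random data points by ordinary least squares, without truncation or penalty. For analytic activation functions such as tanh, sigmoid, softplus, GELU, and sine, and for light-tailed initializations, we prove a sharp threshold $J=N^\kappa$ on bounded convex domains in $\mathbb R^m$. The exponent $\kappa$ depends only on the law of the data. Above the threshold, the trained network converges in Sobolev norms at the optimal rate, up to logarithms. Below it, the error grows faster than every power of $N$ for almost every smooth target, even if the data are exact and include derivatives. We have $\kappa=2$ for uniform data on a cube, $\kappa=1+1/m$ on a ball, and $\kappa=1$ for arcsine data. For Gaussian data in fixed dimension, no polynomial sample size suffices. In particular, the truncation in the generalization bound of Neufeld and Schmocker cannot be removed. We also determine how much regularization restores convergence on bounded domains.

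*Key words and phrases.* Random neural networks, extreme learning machines, least squares, generalization error, Runge phenomenon, Christoffel function.

## 1. INTRODUCTION

A random neural network has one hidden layer whose weights and biases are drawn at random and then kept fixed. It is also known as an extreme learning machine (see [Huang et al., 2006]) or a random feature model (see [Rahimi and Recht, 2007]). Its appeal is that training reduces to one linear least squares problem. [Neufeld and Schmocker, 2023] proved that these networks are universal in a large class of function spaces, including weighted Sobolev spaces over unbounded domains, and bounded the generalization error of least squares with derivative data.

However, that bound does not concern the network which the algorithm returns. It applies after every partial derivative has been truncated at a level known in advance, and the truncated derivatives need not be the derivatives of any function. Truncation is also used in [Liu et al., 2015] and [Gonon, 2023]. Other results penalize the readout (see [Rudi and Rosasco, 2017]) or let the dimension grow with the network (see [Mei and Montanari, 2022]). Meanwhile, recent work has established fast approximation rates for frozen hidden layers (see [Fu and Wang, 2026], [Li et al., 2026], and [Chen et al., 2026]) and has studied their severe ill-conditioning (see [Ming and Yu, 2026] and [Ballarin et al., 2026]). Ill-conditioning depends on the basis, so it does not by itself decide whether the fitted function is accurate. We therefore ask whether the trained network converges to the target, and how many data points this requires.

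Our first contribution is a sharp answer on bounded convex domains (Theorem 3.4). There is an exponent $\kappa$, determined by the law of the data, such that the method converges for $J=N^\lambda$ with $\lambda>\kappa$ and diverges for $1\le\lambda<\kappa$. The exponent is the same for all admissible analytic activation functions, for all admissible light-tailed initializations, and for every number of observed derivatives. If $\kappa>1$, the divergence persists for minimum-norm interpolation with $\lambda<1$. Thus, overparametrization does not repair the method. Sampling from the arcsine law does: a nearly linear sample size then suffices, and the trained network is optimal up to logarithms among all methods that use $J$ points (Corollary 3.6).

Our second contribution concerns Gaussian data (Theorem 3.7). In every fixed dimension, the method diverges even when $J$ grows like a stretched exponential of $N$. This includes the Student initialization of [Neufeld and Schmocker, 2023] and targets that satisfy all their hypotheses. Our third contribution is the corresponding threshold for Tikhonov regularization (Theorem 3.10).

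The proofs show that the span of $N$ random neurons lies, up to stretched exponentially small errors, between two spaces of polynomials of degree about $N^{1/m}$. The networks therefore inherit the phenomenon of [Runge, 1901]. For polynomials, the stability of least squares with random points was established in [Cohen et al., 2013], and instability results were obtained in [Platte et al., 2011] and [Adcock et al., 2019]. Connections between radial basis functions and polynomials appear in [Driscoll and Fornberg, 2002] and [Platte and Driscoll, 2005]. We also use two known ideas: derivatives with respect to the weights produce monomials (see [Mhaskar, 1996]), and a random family is quantitatively independent if each member is far from the span of the others (see [Rudelson and Vershynin, 2008]). In our setting, the law of the neurons is fixed, and no flat limit is taken.

**1.1. Outline.** Section 2 introduces the networks and the training method. Section 3 states the main results. Section 4 compares random neural networks with polynomials, and Section 5 contains the remaining proofs.

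**1.2. Notation.** We fix the input dimension $m\in\mathbb N$ and the number of observed derivatives $k\in\mathbb N_0$. The output is scalar, since least squares treats output components separately.

We write $\mathbb B_r(x)$ for a closed real Euclidean ball and $|E|$ for Lebesgue measure. Moreover, $\|f\|_E:=\sup_E|f|$ and $\|f\|_{C^k(E)}:=\max_{|\alpha|\le k}\|\partial_\alpha f\|_E$. The space $C_b^s$ consists of the functions on $\mathbb R^m$ with bounded continuous derivatives up to order $s$. We denote by $\mathcal P_n$ the real polynomials of total degree at most $n$, and by $|p|_1$ the sum of the absolute values of the coefficients of $p$.

The constants $c,C>0$ may change from line to line. They may depend on $m$, $k$, the activation function, the probability laws, and fixed exponents, but not on $N$, $J$, or on variable degrees and radii. A statement holds *eventually* if, almost surely, it holds for all sufficiently large $N$.

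## 2. RANDOM NEURAL NETWORKS AND LEAST SQUARES

We impose the following two assumptions throughout. The first is a quantitative form of being analytic and non-polynomial.

**Assumption 2.1.** The activation function $\rho:\mathbb R\to\mathbb R$ extends holomorphically to a strip $\{|\operatorname{Im}z|<\eta\}$, with $\eta\in(0,1]$, on which $|\rho(z)|\le C(1+|z|)^\gamma$ for some $\gamma\ge0$. Moreover, for every $r\in(0,1]$ there is $C_r>0$ such that

$$\max_{|s-s_0|\le r}|\rho^{(n)}(s)|\ge\exp\big(-C_r\,n\,(1+|s_0|)^2\big),\qquad n\ge2,\ s_0\in\mathbb R.\tag{1}$$

**Example 2.2.** Assumption 2.1 holds for tanh, the sigmoid, softplus, sine, cosine, the Gaussian $e^{-s^2/2}$, and GELU.

**Assumption 2.3.** The parameters $\Theta_i=(A_i,B_i)\in\mathbb R^m\times\mathbb R$, $i\in\mathbb N$, are i.i.d. Their density is bounded, and it is bounded away from zero near the origin. Their *tail index* $\nu:=\sup\{q\ge0:\mathbb E\|\Theta_1\|^q<\infty\}$ is positive.

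Gaussian laws and uniform laws on centered boxes have $\nu=\infty$. The Student initialization $t_m(\nu)\otimes t_1(\nu)$ of [Neufeld and Schmocker, 2023] has tail index $\nu$. By the Borel–Cantelli lemma, for every $\varepsilon>0$ we eventually have

$$R_N:=2+\max_{i\le N}\|\Theta_i\|\le N^{1/\nu+\varepsilon}.\tag{2}$$

For $\vartheta=(a,b)$ and $y\in\mathbb R^N$, we set

$$\xi_\vartheta(u):=\rho(a^\top u-b),\qquad g_y:=\sum_{i=1}^Ny_i\xi_{\Theta_i},\qquad\mathcal V_N:=\{g_y:y\in\mathbb R^N\}.$$

Let $w$ be a probability density on an open set $U\subseteq\mathbb R^m$, and let $\mu:=w\,du$. The data points $(V_j)_{j\in\mathbb N}$ are i.i.d. with law $\mu$ and independent of the parameters. The network with $N$ neurons uses the first $J=J_N$ points, where $(J_N)$ is deterministic. We write $Df:=(\partial_\alpha f(V_j))_{j\le J,|\alpha|\le k}$ and

$$\|f\|_w^2:=\int_Uf^2d\mu,\qquad\|f\|_{k,w}^2:=\sum_{|\alpha|\le k}\|\partial_\alpha f\|_w^2,\qquad\|f\|_{k,J}^2:=\frac1J\|Df\|^2.$$

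**Definition 2.4.** For a data vector $Y$ and $\delta_N\ge0$, let $\hat y$ be the minimizer of smallest Euclidean norm of

$$y\mapsto\frac1J\|Dg_y-Y\|^2+\delta_N^2\|y\|^2.\tag{3}$$

The *trained network* is $S_NY:=g_{\hat y}$. Unless stated otherwise, $\delta_N=0$.

The map $S_N$ is linear. For $J\ge N$, it is [Neufeld and Schmocker, 2023, Algorithm 1] with all derivatives weighted equally. Indeed, the next lemma shows that all least squares minimizers then define the same function.

**Lemma 2.5.** *If $J\ge N$, then $D$ is almost surely injective on $\mathcal V_N$.*

Convergence will follow from the stability inequality

$$\|g\|_{k,w}\le2\|g\|_{k,J}\qquad\text{for all }g\in\mathcal V_N.\tag{4}$$

Let $\Pi$ be the orthogonal projection onto $D\mathcal V_N$, so that $DS_N=\Pi$. If (4) holds, then $S_NDg=g$ on $\mathcal V_N$. Hence, for every $f\in C_b^k$, every vector $e$ of label errors, and every $g\in\mathcal V_N$,

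$$\|f-S_N(Df+e)\|_{k,w}\le\|f-g\|_{k,w}+2\|f-g\|_{k,J}+2J^{-1/2}\|\Pi e\|.\tag{5}$$

## 3. CONVERGENCE AND DIVERGENCE

We first specify what "almost every smooth target" means. Fix $\phi\in C_c^\infty((-1,1)^m)$ with $\phi=1$ near $[-\frac12,\frac12]^m$. For $l\in\mathbb N$, $z\in\mathbb Z^m$, and $|\alpha|\le k$, let

$$\phi_{l,z,\alpha}(u):=e^{-l^2-\|2^{-l}z\|^2}(2^lu-z)^\alpha\phi(2^lu-z),\qquad Z:=\sum_{l,z,\alpha}\zeta_{l,z,\alpha}\phi_{l,z,\alpha}.\tag{6}$$

The coefficients $\zeta_{l,z,\alpha}$ are i.i.d., uniform on $[-1,1]$, and independent of the parameters and the data. At each level $l$, the supports have bounded overlap, and derivatives of order $s$ cost a factor $C_s2^{ls}$. Therefore, every realization of $Z$ is a Schwartz function.

**Definition 3.1.** The method *diverges* if there is $c>0$ such that the following holds for every $f\in C_b^k$.

(i) *Exact data.* For every $\sigma>0$ and almost every realization of $Z$, we eventually have $\|S_ND(f+\sigma Z)\|_w\ge\exp(N^c)$.

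(ii) *Noisy data.* If the entries of $e$ are i.i.d. with a bounded density and independent of the parameters and the data, then eventually $\|S_N(Df+e)\|_w\ge\exp(N^c)$.

In (i), the target $f+\sigma Z$ does not depend on $N$, on the network, or on the data. The statement says that divergence is prevalent in the sense of [Hunt et al., 1992].

**3.1. Bounded Domains.** The threshold is expressed through the maximum of the reciprocal Christoffel function,

$$K_n:=\max_{p\in\mathcal P_n\setminus\{0\}}\|p\|_U^2\big/\|p\|_w^2.$$

**Assumption 3.2.** The set $U$ is bounded and convex, $\int_U(w^{1+\beta}+w^{-\beta})\,du<\infty$ for some $\beta>0$, and $K_n=n^{m\kappa+o(1)}$ as $n\to\infty$ for some $\kappa<\infty$.

Since $K_n\ge\dim\mathcal P_n$, we always have $\kappa\ge1$.

**Example 3.3.** Assumption 3.2 holds in the following cases.

| Domain $U$ | Density $w$ | $\kappa$ |
|---|---|---|
| cube $(-1,1)^m$ | uniform | $2$ |
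| cube $(-1,1)^m$ | arcsine, $\pi^{-m}\prod_l(1-u_l^2)^{-1/2}$ | $1$ |
| cube $(-1,1)^m$ | proportional to $\prod_l(1-u_l^2)^\varsigma$, with $\varsigma\ge-\frac12$ | $2+2\varsigma$ |
| Euclidean ball | uniform | $1+1/m$ |

We now state the main result. Its proof is given in Sections 5.2 and 5.3.

**Theorem 3.4 (Sampling Threshold).** *Let Assumption 3.2 hold, and let $J=N^{\lambda+o(1)}$ with $\lambda\in(0,\infty)$.*

*(i) Let $\lambda>\kappa(1+3m/\nu)$. Then eventually (4) holds, and for all $f\in C_b^k$ and all $e$,*

$$\|f-S_N(Df+e)\|_{k,w}\le C\inf_{g\in\mathcal V_N}\|f-g\|_{C^k(U)}+2J^{-1/2}\|\Pi e\|.\tag{7}$$

*Moreover, for each integer $s>k$, eventually all $f\in C_b^s$ satisfy*

$$\|f-S_NDf\|_{k,w}\le C\Big(\frac{\ln N}{N^{1/m}}\Big)^{s-k}\|f\|_{C^s(\mathbb R^m)}.\tag{8}$$

*(ii) Let $\lambda<\kappa$. Assume either that $J\ge N$ for all $N$, or that $\nu=\infty$ and $\kappa>1$. Then the method diverges.*

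*In particular, if $\nu=\infty$, $\kappa>1$, and $\lambda\ne\kappa$, then the trained network converges almost surely for every Schwartz target if and only if $\lambda>\kappa$.*

**Remark 3.5.** Theorem 3.4 relates to earlier results as follows.

(i) The exponent in (8) is that of the Kolmogorov widths. Rates of this order for the *best* element of a frozen dictionary were obtained in [Fu and Wang, 2026] and [Li et al., 2026]. Theorem 3.4 decides when least squares finds such an element.

(ii) The truncated error in [Neufeld and Schmocker, 2023, Theorem 4.10] tends to zero for every $\lambda>1$. For uniform data on a cube and $1<\lambda<2$, the network itself diverges.

(iii) Let $k=0$, $\nu=\infty$, and let the errors be independent $\mathcal N(0,\sigma^2)$ variables. The last term of (7) has root mean square at most $2\sigma\sqrt{N/J}$. The classical choice $N\approx J^{m/(2s+m)}$ corresponds to $\lambda=1+2s/m$. For uniform data on a cube and $s>m/2$, it attains the minimax rate of [Stone, 1982] up to logarithms. For $s<m/2$, it diverges for every target.

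If the data points can be chosen, the arcsine law removes the need for polynomial oversampling.

**Corollary 3.6 (Optimal Sampling).** *Let $w$ be the arcsine density on $(-1,1)^m$, let $\Theta_1$ have compact support, and let $J=\lceil C_0N(\ln N)^{2m+1}\rceil$ with $C_0$ sufficiently large. For each integer $s>k$, eventually all $f\in C_b^s$ satisfy*

$$\|f-S_NDf\|_{W^{k,2}((-1,1)^m)}\le C\,J^{-(s-k)/m}(\ln J)^C\|f\|_{C^s(\mathbb R^m)}.$$

No method based on $J$ points has a better worst-case exponent, by the usual construction with disjoint bump functions (see [Novak, 1988]).

**3.2. Gaussian Data.** For Gaussian data, there is no polynomial threshold. The next result holds for every tail index $\nu$.

**Theorem 3.7 (Divergence for Gaussian Data).** *Let $w$ be the standard Gaussian density on $\mathbb R^m$. If*

$$N\le J\le\exp\big(N^{1/(4m+2)}\big)$$

*for all large $N$, then the method diverges.*

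**Remark 3.8.** Take the Student initialization, Gaussian data, and tanh, the sigmoid, or softplus. Every Schwartz function satisfies the hypotheses of [Neufeld and Schmocker, 2023, Theorem 4.10], by their Examples 4.6 and 4.7. Hence, for every $\lambda>1$ and $J=\lceil N^\lambda\rceil$, there is a Schwartz target whose truncated error tends to zero in mean square, while the error of the trained network tends to infinity almost surely.

Theorem 3.7 is asymptotic in $N$ for fixed $m$, so it does not conflict with experiments on moderately large networks in high dimensions. In that regime, near orthogonality of the weights gives stability, by an argument of the kind used in [Ghorbani et al., 2021].

**Proposition 3.9.** *Let $w$ be the standard Gaussian density, and let $(A_1,B_1)\sim\mathcal N(0,I_m/m)\otimes\mathcal N(0,1)$. There is $C>0$, depending only on $\rho$ and $k$, such that (4) holds with probability at least $1-C/N$ whenever $m\ge C$, $2\le N\le e^{\sqrt m}$, and $J\ge N^C$.*

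**3.3. Regularization.** Numerical solvers often regularize at a very small level (see [Adcock and Huybrechs, 2019]). The next result shows that a penalty in (3) acts by replacing $N$ with $\min\{N,\ln^m(1/\delta_N)\}$.

**Theorem 3.10 (Regularization Threshold).** *Let Assumption 3.2 hold and $\nu=\infty$. Let $J=N^{\lambda+o(1)}$ and $\delta_N=\exp(-N^{\tau/m})$ with $\lambda,\tau\in(0,\infty)$, and set $\tau_*:=\min(1,\tau)$.*

*(i) If $\lambda>\kappa\tau_*$, then for every integer $s>k$ and $f\in C_b^s$, almost surely,*

$$\|f-S_NDf\|_{k,w}\le N^{-\tau_*(s-k)/m+o(1)}.$$

*(ii) If $\lambda<\kappa\tau_*$ and $\kappa>1$, then the method diverges.*

**3.4. Conclusion.** In fixed dimension, the stability of least squares for analytic random neural networks is governed by the law of the data, as it is for polynomials. Our results leave the following cases open:

(i) the critical exponent $\lambda=\kappa$, and the case $\lambda<1=\kappa$;

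(ii) for heavy-tailed initializations, the range $\kappa\le\lambda\le\kappa(1+3m/\nu)$ and the case $J<N$;

(iii) non-analytic activation functions such as ReLU;

(iv) the behavior below the threshold for an individually prescribed target with exact data.

## 4. COMPARISON WITH POLYNOMIALS

In this section, we show that $\mathcal V_N$ almost contains the polynomials of degree slightly below $N^{1/m}$ (Proposition 4.3). Conversely, it is almost contained in a polynomial space whose degree, for light tails, is slightly above $N^{1/m}$ (Proposition 4.6).

**4.1. Preliminary Results.** We use the following known facts.

**Lemma 4.1.** *Let $K\subset\mathbb R^q$ be a convex body, and let $p$ be a polynomial of degree at most $n$.*

*(a) (Markov inequality; [Kellogg, 1928], [Wilhelmsen, 1974].) We have $\|\partial_lp\|_K\le C_Kn^2\|p\|_K$. For a ball of radius $r$, one may take $C_K=1/r$.*

*(b) (Remez inequality; [Brudnyi and Ganzburg, 1973].) Let $E\subseteq K$ be measurable with $|E|=t|K|>0$. Then $\|p\|_K\le(4q/t)^n\|p\|_E$. If $1-t\le4^{-q}$, then also $\|p\|_K\le\exp\big(3n(1-t)^{1/(2q)}\big)\|p\|_E$.*

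*(c) (Minimum modulus; [Levin, 1980, Chapter I, Theorem 11].) Let $\psi$ be holomorphic on $\{|z|\le2e\}$, with $\psi(0)=1$ and $|\psi|\le e^L$, and let $\varepsilon\in(0,1]$. Then $\ln|\psi(z)|\ge-\big(2+\ln\frac{3e}{2\varepsilon}\big)L$ for $|z|\le1$, outside discs whose radii sum to at most $4\varepsilon$.*

*(d) (Random nets; [Blumer et al., 1989].) Let $H$ be a space of Borel functions of dimension at most $d$, and let $X_1,\dots,X_N$ be i.i.d. with law $\pi$. If $\varepsilon\in(0,1)$ and $N\ge Cd\varepsilon^{-1}\ln(2/\varepsilon)$, with $C$ universal, then with probability at least $1-e^{-d}$,*

$$\pi\big(|h|>\max_{i\le N}|h(X_i)|\big)\le\varepsilon\qquad\text{for all }h\in H.$$

*(e) (Matrix Chernoff bound; [Tropp, 2012], [Cohen et al., 2013].) With probability at least $1-(n+1)^m\exp(-J/(8K_n))$, all $p\in\mathcal P_n$ satisfy $\|p\|_{k,w}\le\sqrt2\,\|p\|_{k,J}$.*

*(f) (Jackson theorem; [Bagby et al., 2002].) If $U$ is bounded, $s>k$, and $f\in C_b^s$, then some $p\in\mathcal P_n$ satisfies $\|f-p\|_{C^k(U)}\le Cn^{k-s}\|f\|_{C^s(\mathbb R^m)}$.*

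Part (d) is the $\varepsilon$-net theorem for the sets $\{h>t\}$, which have VC dimension at most $d+1$. In (e), the usual bound is applied to each $\partial_\alpha p\in\mathcal P_n$. Applying (a) repeatedly at the origin gives

$$|p|_1\le n^{Cn}\|p\|_{\mathbb B_1(0)},\qquad p\in\mathcal P_n,\ n\ge2.\tag{9}$$

Both comparisons rest on the identity

$$\partial_a^\alpha\partial_b^{\,n-|\alpha|}\xi_{(a,b)}(u)=(-1)^{n-|\alpha|}u^\alpha\rho^{(n)}(a^\top u-b),\qquad|\alpha|\le n,\tag{10}$$

and on the following estimate for sublevel sets.

**Lemma 4.2.** *Let $r\in(0,1]$, $L\ge2$, and $n\in\mathbb N_0$ satisfy $n\ln(L/r)\le L$. Let $F$ be holomorphic with $|F|\le e^L$ on the complex ball of radius $20r$ around $x_0\in\mathbb R^q$, and real at real points. Assume that some partial derivative of order $n$ at $x_0$ has modulus at least $e^{-L}$. Then, with $C$ depending only on $q$,*

$$\big|\{x\in\mathbb B_{2r}(x_0):|F(x)|\le t^{CL}\}\big|\le t\,|\mathbb B_{2r}(x_0)|,\qquad t\in(0,\tfrac12].$$

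*Proof.* Note that $n\le2L$. Let $p$ be the Taylor polynomial of $F$ at $x_0$ of degree $M:=\lceil C_1L\rceil$, where $C_1\ge2$. Cauchy's estimate on complex lines gives $|F-p|\le e^{L-M}$ on $\mathbb B_r(x_0)$. By Lemma 4.1 (a),

$$e^{-L}\le(M^2/r)^n\|p\|_{\mathbb B_r(x_0)}\le(2C_1)^{4L}e^{2L}\|p\|_{\mathbb B_r(x_0)}.$$

For a sufficiently large absolute constant $C_1$, the resulting lower bound for $\|p\|_{\mathbb B_r(x_0)}$ exceeds $2e^{L-M}$. Hence, there is $x_1\in\mathbb B_r(x_0)$ with $|F(x_1)|\ge e^{-C_2L}$, where $C_2$ is absolute.

For each real unit vector $v$, apply Lemma 4.1 (c) to $\psi(z):=F(x_1+3rzv)/F(x_1)$. This is possible because $1+6e<20$. Outside a subset of $[0,1]$ of length at most $8\varepsilon$, we obtain

$$\ln|F(x_1+3rzv)|\ge-C_2L-\Big(2+\ln\frac{3e}{2\varepsilon}\Big)(C_2+1)L.$$

In polar coordinates, the exceptional points occupy a fraction at most $8q\varepsilon$ of $\mathbb B_{3r}(x_1)$. This ball contains $\mathbb B_{2r}(x_0)$. The choice $\varepsilon:=t(2/3)^q/(8q)$ proves the claim. $\square$

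**4.2. Approximation of Polynomials by Networks.**

**Proposition 4.3.** *Let $T\ge1$, $n\ge2$, and $N\ge CT^{m+1}(n\ln n)^m$. With probability at least $1-e^{-n}$, for every $p\in\mathcal P_n$ there is $y\in\mathbb R^N$ such that*

$$\|p-g_y\|_{C^k(\mathbb B_T(0))}\le n^{-n}\|p\|_{\mathbb B_T(0)},\qquad\|y\|\le n^{Cn}\|p\|_{\mathbb B_T(0)}.$$

*Proof.* Fix $r\le\eta/200$ such that the density of $\Theta_1$ is bounded below on $\mathbb B_r(0)$. We rescale $u$ by $T$ and replace $\Theta_i$ by $(TA_i,B_i)$. Since $T\ge1$, it suffices to work on the unit ball, with a parameter density that is at least $cT^{-m}$ on $\mathbb B_r(0)$. Let $X:=C^k(\mathbb B_1(0))$.

Set $M:=\lceil C_1n\ln n\rceil$, where $C_1\ge2$ is chosen below. Let $\rho_M$ be the Taylor polynomial of $\rho$ at zero of degree $M$. The Taylor coefficients are bounded by $C(2/\eta)^j$. Thus, $\vartheta\mapsto\xi_\vartheta$ is a bounded holomorphic map from the complex ball of radius $22r$ into the complexification of $X$, and

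$$\|\xi_\vartheta-\rho_M(a^\top\cdot-b)\|_X\le Ce^{-M},\qquad\vartheta\in\mathbb B_r(0).\tag{11}$$

Write $\rho_M(a^\top u-b)=\sum_{|\alpha|\le M}h_\alpha(\vartheta)u^\alpha$, and let $H$ be the span of the functions $h_\alpha\mathbb 1_{\mathbb B_r(0)}$. Although $\vartheta$ has $m+1$ coordinates, $\dim H\le(M+1)^m$.

We apply Lemma 4.1 (d) with $\varepsilon$ a small multiple of $T^{-m}$. With probability at least $1-e^{-n}$, every $h\in H$ then satisfies $|h|\le\max_i|h(\Theta_i)|$ on at least half of $\mathbb B_r(0)$. We work on this event.

Let $p\in\mathcal P_n$ with $\|p\|_{\mathbb B_1(0)}=1$. Let $\ell\in X^*$ have norm one, and put $F(\vartheta):=\ell(\xi_\vartheta)$. We claim that

$$\max_{i\le N}|F(\Theta_i)|\le e^{-M}\quad\Longrightarrow\quad|\ell(p)|\le n^{-n}.\tag{12}$$

Assume the left-hand side. By (11), the function $F$ differs on $\mathbb B_r(0)$ by at most $Ce^{-M}$ from an element of $H$. Hence,

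$$|F|\le Ce^{-M}\quad\text{on at least half of }\mathbb B_r(0).\tag{13}$$

Suppose that $|\ell(p)|>n^{-n}$. By (9), $|\ell(u^\alpha)|\ge n^{-Cn}$ for some $|\alpha|\le n$. By (1), there is $b_1\in[-r,r]$ with $|\rho^{(n)}(-b_1)|\ge e^{-Cn}$. Then (10) shows that a derivative of $F$ of order $n$ at $(0,b_1)$ has modulus at least $n^{-Cn}$.

We apply Lemma 4.2 at $(0,b_1)$, with $L=Cn\ln n$ and $t=2^{-m-3}$. It gives $|F|>n^{-C_2n}$ on at least three quarters of $\mathbb B_r(0)$. Neither $C_2$ nor the constant in (13) depends on $C_1$. For large $C_1$, we obtain a contradiction, which proves (12).

Markov's inequality gives $|\ell(p)|\le Cn^{2k}$ in all cases. Together with (12) and homogeneity, this yields

$$|\ell(p)|\le n^{-n}\|\ell\|_{X^*}+n^{Cn}\max_{i\le N}|\ell(\xi_{\Theta_i})|,\qquad\ell\in X^*.$$

The right-hand side is the support function of the closed convex set

$$\Big\{h+g_y:\|h\|_X\le n^{-n},\ \textstyle\sum_i|y_i|\le n^{Cn}\Big\}.$$

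By the Hahn–Banach theorem, this set contains $p$. $\square$

For the rest of this section, let $U$ be bounded, and fix $T\ge1$ with $U\subseteq\mathbb B_T(0)$. Lemma 4.1 (b) gives $\|p\|_{\mathbb B_T(0)}\le C^n\|p\|_U$. The Borel–Cantelli lemma therefore yields the following.

**Corollary 4.4.** *There is $c_1>0$ with the following property. Let $n=n_N$ be deterministic and satisfy $N^\varepsilon\le n\le c_1N^{1/m}/\ln N$ for some $\varepsilon>0$ and all large $N$. Then eventually, for every $p\in\mathcal P_n$, there is $y\in\mathbb R^N$ with*

$$\|p-g_y\|_{C^k(U)}\le e^{-n}\|p\|_U,\qquad\|y\|\le n^{Cn}\|p\|_U.$$

**4.3. Approximation of Networks by Polynomials.** We begin with a bound in terms of the readout.

**Lemma 4.5.** *For all $y\in\mathbb R^N$ and $n\in\mathbb N$, there is $p\in\mathcal P_n$ with*

$$\|g_y-p\|_{C^k(U)}\le CNR_N^Ce^{-cn/R_N}\|y\|.$$

*Proof.* Let $R:=R_N$. The function $x\mapsto\rho(2TRx)$ is holomorphic and bounded by $CR^\gamma$ in the ellipse with foci $\pm1$ and sum of semi-axes $e^{c/R}$. Its $j$-th Chebyshev coefficient is therefore at most $CR^\gamma e^{-cj/R}$.

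We substitute $x=(A_i^\top u-B_i)/(2TR)\in[-1,1]$. By Markov's inequality, the $j$-th Chebyshev polynomial then has $C^k(U)$-norm at most $j^{2k}$. Truncating the series at degree $n$ and summing over $i\le N$ proves the claim, after decreasing $c$. $\square$

Least squares imposes no bound on the readout. We therefore have to control the cancellation between neurons, and here their randomness is used a second time.

**Proposition 4.6.** *There is $C_3>0$ such that eventually, for every $g\in\mathcal V_N$, some polynomial $p$ of degree at most $C_3N^{1/m}R_N^3(\ln N)^2$ satisfies*

$$\|g-p\|_{C^k(U)}\le\exp(-N^{1/m})\|g\|_U.$$

*Proof.* Fix $N,R\ge2$. Let $n\ge2$ be minimal with $\dim\mathcal P_n\ge N$, so that $n\le CN^{1/m}$. Put $L:=nR^2\ln(NR)$ and $r:=\eta/(200T)$. Inner products and distances refer to the unweighted space $L^2(U)$. Let $W\subset L^2(U)$ be any subspace of dimension less than $N$, and fix $\vartheta_0=(a_0,b_0)\in\mathbb B_R(0)$.

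*Step 1.* Fix $u_0\in U$. By (1), there is $b_1$ with $|b_1-b_0|\le r$ such that

$$G(u):=\rho^{(n)}(a_0^\top u-b_1)$$

satisfies $|G(u_0)|\ge e^{-CL}$. By Cauchy's estimate, $|G|\le C^nn!R^\gamma\le e^{CL}$ on a complex ball of radius $c/R$ around $u_0$. Lemma 4.2, with derivative order zero, gives a set $E\subseteq U$ with $|E|\ge cR^{-m}$ on which $|G|\ge e^{-CL}$.

By Lemma 4.1 (b), each $p\in\mathcal P_n$ satisfies $|p|\ge(CR^m)^{-n}\|p\|_{\mathbb B_T(0)}$ on at least half of $E$. Using (9), we conclude that

$$\|pG\|_{L^2(U)}\ge e^{-CL}|p|_1,\qquad p\in\mathcal P_n.\tag{14}$$

*Step 2.* By (14), the space $\mathcal P_nG$ has dimension at least $N$. It therefore contains a function $h=pG$ of norm one that is orthogonal to $W$. Put $F(\vartheta):=\langle h,\xi_\vartheta\rangle$, so that $\operatorname{dist}(\xi_\vartheta,W)\ge|F(\vartheta)|$.

The function $F$ is holomorphic and bounded by $CR^\gamma$ on the complex ball of radius $20r$ around $\vartheta_1:=(a_0,b_1)$. Writing $p=\sum_\alpha p_\alpha u^\alpha$, we obtain from (10) that

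$$1=\langle h,pG\rangle=\sum_{|\alpha|\le n}(-1)^{n-|\alpha|}p_\alpha\,\partial_a^\alpha\partial_b^{\,n-|\alpha|}F(\vartheta_1).$$

Since $|p|_1\le e^{CL}$, one of these derivatives has modulus at least $e^{-CL}$. We apply Lemma 4.2 with $CL$ in place of $L$. As $\mathbb B_r(\vartheta_0)\subseteq\mathbb B_{2r}(\vartheta_1)$, it follows that

$$\big|\{\vartheta\in\mathbb B_r(\vartheta_0):\operatorname{dist}(\xi_\vartheta,W)\le t^{CL}\}\big|\le Ct,\qquad t\in(0,\tfrac12].\tag{15}$$

The constants do not depend on $W$ or $\vartheta_0$.

*Step 3.* We cover $\mathbb B_R(0)$ by $CR^{m+1}$ such balls and choose $t:=cN^{-3}R^{-m-1}$. For each $i\le N$, we condition on the other parameters and apply (15) to $W_i:=\operatorname{span}\{\xi_{\Theta_j}:j\le N,\ j\ne i\}$. Recall that $\Theta_i$ has a bounded density. Thus, with probability at least $1-N^{-2}$, every $i\le N$ with $\|\Theta_i\|\le R$ satisfies

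$$\operatorname{dist}(\xi_{\Theta_i},W_i)\ge\exp\big(-CN^{1/m}R^2\ln^2(NR)\big).$$

We use this for all powers of two $R\le2N^{1/\nu+1}$. The failure probabilities are summable in $N$. Since $|y_i|\operatorname{dist}(\xi_{\Theta_i},W_i)\le\|g_y\|_{L^2(U)}$, the bound (2) shows that eventually

$$\|y\|\le\exp\big(CN^{1/m}R_N^2(\ln N)^2\big)\|g_y\|_U\qquad\text{for all }y\in\mathbb R^N.$$

Lemma 4.5 completes the proof. $\square$

## 5. PROOFS OF RESULTS IN SECTIONS 2 AND 3

**5.1. Proof of Examples 2.2 and 3.3 and of Lemma 2.5.**

*Proof of Example 2.2.* All listed functions are holomorphic with at most linear growth on $\{|\operatorname{Im}z|<1\}$. For (1), recall Chebyshev's bound: a polynomial of degree $j$ whose leading coefficient has modulus at least one has maximum modulus at least $(|I|/4)^j$ on an interval $I$.

The derivative $\tanh^{(n)}$ is a polynomial in $\tanh$ of degree $n+1$ with leading coefficient $\pm n!$. The image of $[s_0-r,s_0+r]$ under tanh has length at least $2re^{-2(|s_0|+1)}$. This proves (1) for tanh, even for $n\ge1$. The sigmoid equals $(1+\tanh(s/2))/2$, and softplus is its primitive.

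For the Gaussian and GELU, and $n\ge2$, the $n$-th derivative is a fixed multiple of $e^{-s^2/2}$ times a polynomial of degree $n$ with leading coefficient $\pm1$. For sine and cosine, the maximum in (1) is at least $\sin r$. $\square$

*Proof of Lemma 2.5.* Condition on the parameters and on $V_1,\dots,V_j$. If a nonzero $g\in\mathcal V_N$ vanishes at these points, then $g(V_{j+1})\ne0$ almost surely, since $g$ is analytic and $\mu$ has a density. Thus, the dimension of the subspace vanishing at the data drops at every step until it reaches zero. $\square$

*Proof of Example 3.3.* The integrability conditions hold for small $\beta$. For $\varsigma\ge-\frac12$, the $j$-th orthonormal Jacobi polynomial attains its maximum modulus at $1$, where it has order $(1+j)^{\varsigma+1/2}$ (see [Szegő, 1975, Sections 4.3 and 7.32]). Hence, the univariate constant $K_n^{(1)}$ has order $n^{2\varsigma+2}$. Comparison with tensor product spaces gives

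$$\big(K^{(1)}_{\lfloor n/m\rfloor}\big)^m\le K_n\le\big(K^{(1)}_n\big)^m.$$

For the ball, $K_n$ has order $n^{m+1}$ (see [Ditzian and Prymak, 2016]). $\square$

**5.2. Proof of the Convergence Results.**

**Lemma 5.1.** *Let Assumption 3.2 hold. Let $n=n_N\le N^C$ be deterministic, with $n\ge C_3N^{1/m}R_N^3(\ln N)^2$ eventually and*

$$\sum_N(n+1)^m\exp\big(-J/(8K_n)\big)<\infty.$$

*Then (4) holds eventually.*

*Proof.* Given $g\in\mathcal V_N$, choose $p\in\mathcal P_n$ as in Proposition 4.6. Then $\|g\|_U\le2\|p\|_U\le2K_n^{1/2}\|p\|_w$. Since $K_n\le N^C$, it follows that $\|g-p\|_{C^k(U)}\le o(1)\|p\|_w$, uniformly in $g$. By Lemma 4.1 (e) and the Borel–Cantelli lemma, eventually

$$\|g\|_{k,J}\ge\big(2^{-1/2}-o(1)\big)\|p\|_{k,w}\ge\tfrac12\|g\|_{k,w}.\qquad\square$$

*Proof of Theorem 3.4 (i).* Take $n:=\lceil N^{1/m+3/\nu+\varepsilon}\rceil$. For small $\varepsilon>0$, the assumption on $\lambda$ gives $J/K_n\ge N^c$. By (2), Lemma 5.1 applies. Thus, (5) yields (7). Finally, (8) follows from Lemma 4.1 (f) and Corollary 4.4, with degree $\lfloor c_1N^{1/m}/\ln N\rfloor$. $\square$

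*Proof of Corollary 3.6.* Here, $R_N$ is bounded and $K_n\le Cn^m$. Hence, Lemma 5.1 applies with $n=\lceil CN^{1/m}(\ln N)^2\rceil$ if $C_0$ is large. We obtain (8) as above, and it remains to note that $w\ge\pi^{-m}$. $\square$

*Proof of Theorem 3.10 (i).* In this proof, constants may depend on $f$. Put $n:=\lfloor N^{\tau_*/m}/(\ln N)^2\rfloor$. By Lemma 4.1 (f) and Corollary 4.4, eventually there is $y$ with

$$\|f-g_y\|_{C^k(U)}\le Cn^{k-s},\qquad\|y\|\le Cn^{Cn}\le\delta_N^{-1/2}.$$

Comparing the minimizer $\hat y$ of (3) with $y$ gives $\|f-g_{\hat y}\|_{k,J}+\delta_N\|\hat y\|\le Cn^{k-s}$. Hence, $h:=g_{\hat y}-g_y$ satisfies $\|h\|_{k,J}\le Cn^{k-s}$, and its readout has norm at most $C/\delta_N$. It remains to bound $\|h\|_{k,w}$.

If $\tau\ge1$, then $\lambda>\kappa$, and we use (4). If $\tau<1$, let $n':=\lceil N^{\tau/m+\varepsilon}\rceil$, with $\varepsilon$ so small that $J/K_{n'}\ge N^c$. Since $R_N=N^{o(1)}$, Lemma 4.5 gives $p\in\mathcal P_{n'}$ with $\|h-p\|_{C^k(U)}\le\delta_N$. By Lemma 4.1 (e), eventually

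$$\|h\|_{k,w}\le\sqrt2\,\|h\|_{k,J}+C\delta_N\le Cn^{k-s}.\qquad\square$$

**5.3. Proof of the Divergence Results.** We construct networks that are very small on the data but not in $L^2(\mu)$. This gives lower bounds for

$$\Lambda_N:=\sup\{\|S_NY\|_w:\|Y\|_\infty\le1\}.$$

The next lemma converts such bounds into divergence for fixed targets.

**Lemma 5.2.** *Let $\int w^{1+\beta}du<\infty$ for some $\beta>0$. Let $T_N\ge1$ and $L_N\ge N^c$ be deterministic, with $T_N^2+\ln^2(NJ)=o(L_N)$. Assume that eventually $V_1,\dots,V_J\in\mathbb B_{T_N}(0)$ and $\Lambda_N\ge e^{L_N}$. Then the method diverges.*

*Proof.* Hölder's inequality gives $\mu(E)\le C|E|^{\beta/(1+\beta)}$. Let $l:=\lceil C\ln(NJ)\rceil$ with $C$ large. By a union bound and the Borel–Cantelli lemma, eventually the data points have mutual distance at least $2^{1-l}$ in the maximum norm. Fix a realization of the parameters and the data for which this property and the two hypotheses hold for all large $N$.

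Choose $z_j\in\mathbb Z^m$ with $2^lV_j-z_j\in[-\frac12,\frac12]^m$. The functions $\phi_{l,z_j,\alpha}$ vanish near all other data points. Near $V_j$, they are the monomials $(2^lu-z_j)^\alpha$ times the exponential factor in (6). Consequently, every $Y$ with $\|Y\|_\infty\le1$ has the form

$$Y=\sum_{j,\alpha}t_{j,\alpha}D\phi_{l,z_j,\alpha},\qquad|t_{j,\alpha}|\le C\exp\big(l^2+(T_N+\sqrt m)^2\big).$$

For large $N$, one of the functions $v:=S_ND\phi_{l,z_j,\alpha}$ therefore satisfies $\|v\|_w\ge e^{2L_N/3}$.

Condition on all coefficients of $Z$ except the corresponding coefficient $\zeta$. Then $S_ND(f+\sigma Z)=x+\sigma\zeta v$ for a fixed function $x$. The set of $\zeta$ with $\|x+\sigma\zeta v\|_w\le e^{L_N/3}$ is an interval of length at most $2\sigma^{-1}e^{-L_N/3}$. These lengths are summable. The Borel–Cantelli lemma and Fubini's theorem give Definition 3.1 (i).

For Definition 3.1 (ii), note that $S_N$ maps some coordinate vector to a function of norm at least $c\Lambda_N/J\ge e^{2L_N/3}$. We repeat the argument with the corresponding entry of $e$. $\square$

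*Proof of Theorem 3.4 (ii) and Theorem 3.10 (ii).* Set $\tau:=\infty$ if $\delta_N=0$. In all cases, the assumptions imply $\lambda<\kappa\min(1,\lambda,\tau)$. We can therefore choose $\omega,\varepsilon>0$ with

$$\lambda<m\kappa\omega,\qquad m(\omega+3\varepsilon)<\min(1,\lambda,\tau).\tag{16}$$

*Step 1: A network that is small on the data.* For $2^i\le N<2^{i+1}$, let $n:=\lceil2^{i\omega}\rceil$. Choose $p\in\mathcal P_n$, depending only on $i$, with $\|p\|_U=1$ and $\|p\|_w^2=1/K_n$. Then $\mu(|p|>\frac12)\le4/K_n$.

The probability that this set contains one of the data points used for $N<2^{i+1}$ is at most $2^{i(\lambda-m\kappa\omega+o(1))}$. By (16), these probabilities are summable in $i$. Thus, eventually $|p(V_j)|\le\frac12$ for all $j\le J$.

Let $t:=\lceil N^\varepsilon\rceil$, $n_1:=nt$, and $P:=p^t\in\mathcal P_{n_1}$. Then $\|P\|_U=1$ and $\|P\|_w\ge K_{n_1}^{-1/2}\ge N^{-C}$. The product rule and Markov's inequality give

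$$\|DP\|_\infty\le C(tn^2)^k2^{k-t}\le N^C2^{-t}.$$

By Corollary 4.4, eventually there is a network $g=g_y$ with

$$\|g\|_w\ge N^{-C},\qquad\|Dg\|_\infty\le N^C2^{-t},\qquad\|y\|\le\exp\big(N^{\omega+\varepsilon+o(1)}\big).\tag{17}$$

*Step 2: The method reproduces this network.* Put $h:=g-S_NDg$. We claim that eventually $\|h\|_U\le\exp(-N^\varepsilon)$. If $\delta_N=0$ and $J\ge N$, then $h=0$ by Lemma 2.5.

In the remaining cases, $\nu=\infty$, and hence $R_N=N^{o(1)}$. By Definition 2.4, the readout $\hat y$ of $S_NDg$ satisfies $\|\hat y\|\le\|y\|$ and $\|Dh\|\le\sqrt J\,\delta_N\|y\|$. Let $n_2:=\lceil N^{\omega+2\varepsilon}\rceil$. By Lemma 4.5, (16), and (17), there is $q\in\mathcal P_{n_2}$ such that

$$\|h-q\|_U\le\Delta,\qquad\max_{j\le J}|q(V_j)|\le2\Delta,\qquad\text{where }\Delta:=\exp(-cn_2/R_N).$$

By (16), we have $J\ge C(n_2+1)^mN^{\varepsilon/2}\ln N$ for large $N$. Lemma 4.1 (d) holds for all elements of $\mathcal P_{n_2}$ simultaneously. It shows that eventually $E:=\{u\in U:|q(u)|>2\Delta\}$ satisfies $\mu(E)\le N^{-\varepsilon/2}$. Hölder's inequality gives

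$$|E|\le\mu(E)^{\frac\beta{1+\beta}}\Big(\int_Uw^{-\beta}du\Big)^{\frac1{1+\beta}}\le N^{-c'}.$$

The second bound in Lemma 4.1 (b) now yields $\|q\|_U\le2\Delta\exp(n_2N^{-c''})$ for some $c''>0$. Since $R_N=N^{o(1)}$, the factor $\Delta$ dominates. Hence, $\|h\|_U\le\exp(-N^{\omega+2\varepsilon-o(1)})$, which proves the claim.

*Step 3: Conclusion.* By (17) and Step 2, eventually

$$\Lambda_N\ge\frac{\|S_NDg\|_w}{\|Dg\|_\infty}\ge N^{-C}2^t\ge\exp(N^{\varepsilon/2}).$$

Lemma 5.2 applies with constant $T_N$. $\square$

*Proof of Theorem 3.7.* Put $T:=N^{1/(4m+2)}$ and $n:=\lceil T^3\rceil$. Since $J\le e^T$ and $\mathbb P[\|V_1\|>T]\le Ce^{-T^2/4}$, eventually all data points lie in $\mathbb B_T(0)$.

Let $P(u):=(u_1/(2T))^n$, so that $\|P\|_{\mathbb B_{3T}(0)}=(3/2)^n$. For large $N$, we have

$$N=T^{4m+2}\ge C(3T)^{m+1}(n\ln n)^m.$$

By Proposition 4.3 and the Borel–Cantelli lemma, eventually there is $g\in\mathcal V_N$ with $\|g-P\|_{C^k(\mathbb B_{3T}(0))}\le2^{-n}$. On the data, this gives $\|Dg\|_\infty\le Cn^k2^{-n}$.

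On the unit ball around $(2T+1,0,\dots,0)$, we have $P\ge1$ and hence $g\ge\frac12$. This ball lies in $\mathbb B_{3T}(0)$, so $\|g\|_w\ge ce^{-9T^2/4}$. By Lemma 2.5, $S_NDg=g$. Therefore, eventually

$$\Lambda_N\ge cn^{-k}2^ne^{-9T^2/4}\ge e^{n/2}.$$

Since $T^2+\ln^2(NJ)=O(T^2)=o(n)$, Lemma 5.2 completes the proof. $\square$

**5.4. Proof of Proposition 3.9.**

*Proof.* Here, constants depend only on $\rho$ and $k$. Put $\bar A_i:=A_i/\|A_i\|$. Gaussian and spherical tail bounds show that, with probability at least $1-C/N$, all $i\ne i'$ satisfy

$$\tfrac12\le\|A_i\|\le2,\qquad|B_i|\le2\sqrt{\ln N},\qquad|\bar A_i^\top\bar A_{i'}|\le\sqrt{6\ln N/m}\le m^{-1/5}.$$

Fix such parameters, and let $n:=\max\{2,\lceil5\ln(2N)/\ln m\rceil\}$. Then $Nm^{-n/5}\le\frac12$. Since $n\le m$, we also have $n\ln n\le C\ln N$.

Expand $\xi_{\Theta_i}$ in orthonormal Hermite polynomials of $\bar A_i^\top u$, with coefficients $c_{ij}$. The matrices $\big((\bar A_i^\top\bar A_{i'})^j\big)_{i,i'}$ are positive semidefinite. For $j\ge n$, Gershgorin's theorem bounds them below by $\frac12I_N$. Hence,

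$$\|g_y\|_w^2\ge\frac12\sum_iy_i^2\sum_{j\ge n}c_{ij}^2.$$

The inner sum is the squared distance from $\rho$ to the polynomials of degree less than $n$ in $L^2(\mathcal N(-B_i,\|A_i\|^2))$. The density of this law is at least $N^{-C}$ on $[-1,1]$.

Let $p$ be the best approximation of $\rho$ of degree less than $n$ in $L^2([-1,1])$. Its Legendre expansion and (9) give $|p|_1\le n^{Cn}$. Moreover, $(\rho-p)^{(n)}=\rho^{(n)}$. By (1) and Lemma 4.2 with $r=\eta/200$, we obtain $\|\rho-p\|_{L^2([-1,1])}\ge n^{-Cn}\ge N^{-C}$. Altogether,

$$\|g_y\|_{k,w}^2\ge N^{-C_4}\|y\|^2,\qquad y\in\mathbb R^N.$$

The entries of the empirical Gram matrix are averages of $\sum_{|\alpha|\le k}\partial_\alpha\xi_{\Theta_i}(V_j)\partial_\alpha\xi_{\Theta_{i'}}(V_j)$. These variables have second moments at most $N^C$, because $\sum_{|\alpha|=l}(a^\alpha)^2\le\|a\|^{2l}$ and the derivatives of $\rho$ have polynomial growth. Thus, the empirical and the exact Gram matrix differ in mean square Frobenius norm by at most $N^C/J$.

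If $J$ is at least a sufficiently large power of $N$, their difference has norm at most $\frac12N^{-C_4}$ with probability at least $1-1/N$. This implies (4). $\square$

## REFERENCES

- [Adcock and Huybrechs, 2019] Adcock, B. and Huybrechs, D. Frames and numerical approximation. *SIAM Review*, 61.
- [Adcock et al., 2019] Adcock, B., Platte, R. B., and Shadrin, A. Optimal sampling rates for approximating analytic functions from pointwise samples. *IMA Journal of Numerical Analysis*, 39.
- [Bagby et al., 2002] Bagby, T., Bos, L., and Levenberg, N. Multivariate simultaneous approximation. *Constructive Approximation*, 18.
- [Ballarin et al., 2026] Ballarin, G., Gonon, L., and Grigoryeva, L. Statistical inference with ill-conditioned random weight neural network sieves. arXiv:2611.26410.
- [Blumer et al., 1989] Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36.
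- [Brudnyi and Ganzburg, 1973] Brudnyi, Yu. A. and Ganzburg, M. I. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7.
- [Chen et al., 2026] Chen, J., Luo, Y., and Peng, X. A convergence analysis of the random feature method for linear PDEs. arXiv:2611.20951.
- [Cohen et al., 2013] Cohen, A., Davenport, M. A., and Leviatan, D. On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics*, 13.
- [Ditzian and Prymak, 2016] Ditzian, Z. and Prymak, A. On Nikol'skii inequalities for domains in $\mathbb R^d$. *Constructive Approximation*, 44.
- [Driscoll and Fornberg, 2002] Driscoll, T. A. and Fornberg, B. Interpolation in the limit of increasingly flat radial basis functions. *Computers & Mathematics with Applications*, 43.
- [Fu and Wang, 2026] Fu, Z. and Wang, Y. Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797.
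- [Ghorbani et al., 2021] Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49.
- [Gonon, 2023] Gonon, L. Random feature neural networks learn Black-Scholes type PDEs without curse of dimensionality. *Journal of Machine Learning Research*, 24(189).
- [Huang et al., 2006] Huang, G.-B., Zhu, Q.-Y., and Siew, C.-K. Extreme learning machine: Theory and applications. *Neurocomputing*, 70.
- [Hunt et al., 1992] Hunt, B. R., Sauer, T., and Yorke, J. A. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the American Mathematical Society*, 27.
- [Kellogg, 1928] Kellogg, O. D. On bounded polynomials in several variables. *Mathematische Zeitschrift*, 27.
- [Levin, 1980] Levin, B. Ja. *Distribution of Zeros of Entire Functions*. American Mathematical Society, revised edition.
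- [Li et al., 2026] Li, J., Mao, T., and Xu, J. Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations. arXiv:2608.18520.
- [Liu et al., 2015] Liu, X., Lin, S., Fang, J., and Xu, Z. Is extreme learning machine feasible? A theoretical assessment (Part I). *IEEE Transactions on Neural Networks and Learning Systems*, 26.
- [Mei and Montanari, 2022] Mei, S. and Montanari, A. The generalization error of random features regression: Precise asymptotics and the double descent curve. *Communications on Pure and Applied Mathematics*, 75.
- [Mhaskar, 1996] Mhaskar, H. N. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 8.
- [Ming and Yu, 2026] Ming, P. and Yu, H. Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401.
- [Neufeld and Schmocker, 2023] Neufeld, A. and Schmocker, P. Universal approximation property of random neural networks. arXiv:2312.08410, version dated December 21, 2023.
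- [Novak, 1988] Novak, E. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Mathematics 1349, Springer.
- [Platte and Driscoll, 2005] Platte, R. B. and Driscoll, T. A. Polynomials and potential theory for Gaussian radial basis function interpolation. *SIAM Journal on Numerical Analysis*, 43.
- [Platte et al., 2011] Platte, R. B., Trefethen, L. N., and Kuijlaars, A. B. J. Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Review*, 53.
- [Rahimi and Recht, 2007] Rahimi, A. and Recht, B. Random features for large-scale kernel machines. *Advances in Neural Information Processing Systems*, 20.
- [Rudelson and Vershynin, 2008] Rudelson, M. and Vershynin, R. The Littlewood–Offord problem and invertibility of random matrices. *Advances in Mathematics*, 218.
- [Rudi and Rosasco, 2017] Rudi, A. and Rosasco, L. Generalization properties of learning with random features. *Advances in Neural Information Processing Systems*, 30.
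- [Runge, 1901] Runge, C. Über empirische Funktionen und die Interpolation zwischen äquidistanten Ordinaten. *Zeitschrift für Mathematik und Physik*, 46.
- [Stone, 1982] Stone, C. J. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10.
- [Szegő, 1975] Szegő, G. *Orthogonal Polynomials*. American Mathematical Society, 4th edition.
- [Tropp, 2012] Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.
- [Wilhelmsen, 1974] Wilhelmsen, D. R. A Markov inequality in several dimensions. *Journal of Approximation Theory*, 11.
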